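\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert_1}
\newcommand{\absv}[1]{\left\lvert #1 \right\rvert}
\newcommand{\setR}{\mathbb R}
\newcommand{\trust}{\textsc{trust}}
\newcommand{\solidago}{\textsc{Solidago}}
\newcommand{\lipschitrust}{\textsc{LipschiTrust}}
\newcommand{\pagerank}{\textsc{PageRank}}
\newcommand{\qrqtl}{\textsc{QrQtl}}

\title{LipschiTrust: A One-Line Proof of Sybil Resilience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The collaborative scoring pipeline \solidago{} derives trust from peer-to-peer
vouches with an algorithm called \lipschitrust{}.
Its main security theorem states that the vouches of a user move the trust vector,
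in $\ell_1$ norm, by at most $\beta/(1-\beta)$ times the trust that this user would
have without them, where $\beta$ is the vouch decay.
This paper proves the theorem with a single chain of inequalities.
The proof rests on one observation: deleting a user's vouches has the same effect
on an update as setting that user's trust to zero in its input.
The same chain covers coalitions and runs stopped after finitely many iterations,
and an example shows that the constant is optimal.
We also give a short complete proof of the pipeline's other theorem,
on the resilience of its aggregation step.
\end{abstract}

\section{Introduction}

Since September 2023, the Tournesol platform has scored YouTube videos with
\solidago{}, a pipeline due to Hoang et al.~\cite{solidago}.
Participation is open, so an attacker can create fake accounts at
will~\cite{douceur}.
The first defense is \lipschitrust{}, which spreads trust from pretrusted users
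along vouches.
Its security theorem~\cite[Theorem~3.2]{solidago} says that however many accounts
a user vouches for, the total effect is bounded by a fixed multiple of the trust
that this user receives.
A community that relies on such a guarantee should be able to check it easily.
Yet the original proof goes through five lemmas, an auxiliary sequence,
a geometric series and a passage to the limit.

\paragraph{Contributions.}
Our main contribution is a proof of this theorem, at full strength,
that fits in one display (Theorem~\ref{th:trust}).
It invokes no lemma and no outside result.
Rather than comparing two update maps, one with the user's vouches and one without,
we write both trust vectors as values of the \emph{same} map.
A single estimate on that map then gives the bound.

As secondary contributions, we (i) extend the bound to coalitions and to finitely
many iterations, (ii) show that its constant cannot be lowered,
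and (iii) give a short proof of the only other theorem of~\cite{solidago},
the Lipschitz resilience of the quadratically regularized quantile.

\paragraph{Related work.}
\lipschitrust{} is a clipped variant of \pagerank{}~\cite{pagerank} and
\textsc{EigenTrust}~\cite{eigentrust}.
Without clipping, bounds of this type are classical.
Ng, Zheng and Jordan~\cite{ng} used a coupling to bound the effect of editing
the links of some pages by the rank of those pages.
Bianchini, Gori and Scarselli~\cite{bianchini} sharpened their bound,
and Como and Fagnani~\cite{como} studied localized perturbations of general
Markov chains; see also the exposition of Nielsen~\cite{nielsen}.
Recently, Choly et al.~\cite{choly} gave a bound of the same geometric form for
delegation along a forest.
These results concern linear updates.
Clipped linear equations are familiar from the financial clearing model of
Eisenberg and Noe~\cite{eisenberg}, and the monotonicity argument by which we
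check that the trust vector exists is standard for such equations.

The only earlier proof of Theorem~\ref{th:trust} that we know of is the one
in~\cite{solidago}, which already uses the fact that the update contracts
$\ell_1$ distances.
Our last step moves a term $\beta \norm{a-b}$ to the left-hand side instead of
summing a geometric series.
This device is classical, and is the basis of Palais's proof of the contraction
principle~\cite{palais}.
What we add is the identity~\eqref{eq:key}, which removes the separate
perturbation estimate that a direct use of this device still requires.
For aggregation, our argument is a one-dimensional form of the strong convexity
argument of Allouah et al.~\cite{allouah}, and we claim no new idea there.
Regularized medians in more general spaces are treated in~\cite{bonnet}.

\paragraph{Paper structure.}
Section~\ref{sec:data} fixes the notation.
Section~\ref{sec:trust} proves the main theorem,
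and Section~\ref{sec:aggregation} proves the aggregation theorem.
Section~\ref{sec:evaluation} compares our proof with the alternatives,
and Section~\ref{sec:conclusion} concludes.
The Appendix contains the proofs of (i) and (ii), on which neither theorem depends.

\section{Problem formulation and data}
\label{sec:data}

The users form a finite set $[U] \triangleq \{1, \ldots, U\}$.
Inequalities between vectors are meant coordinatewise.

\paragraph{Pretrust.}
We are given a pretrust vector $p \in [0,1]^U$.
In~\cite{solidago}, it is the indicator of the set of pretrusted users.

\paragraph{Vouch data.}
We are also given a matrix $V \in \setR^{U \times U}$ such that
\begin{equation}
\label{eq:rows}
  V_{kv} \geq 0 \quad \text{for all } k, v,
  \qquad \text{and} \qquad
  \sum_{v} V_{kv} \leq 1 \quad \text{for all } k.
\end{equation}
In~\cite{solidago}, a user $k$ with $d_k$ vouchees gives each of them the weight
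$V_{kv} = 1/(\sigma + d_k)$, where $\sigma \geq 0$ is the \emph{sink vouch},
and gives all other users the weight zero.
Removing the vouches of user $u$ replaces row $u$ of $V$ by zero
and leaves the other rows unchanged.

\paragraph{Problem formulation.}
From $p$ and $V$, \lipschitrust{} computes a vector $\trust$.
Denote by $\trust^{-u}$ its output once the vouches of $u$ are removed.
The problem is to bound $\norm{\trust - \trust^{-u}}$ independently of the size
and shape of the network.

\section{Trust propagation}
\label{sec:trust}

\subsection{\lipschitrust{}}
\label{sec:definition}

Fix a vouch decay $\beta \in (0,1)$, and define the update
$F : [0,1]^U \to [0,1]^U$ by
\begin{equation}
\label{eq:update}
  F(x)_v \triangleq \min \Big\{ p_v + \beta \sum_k V_{kv} x_k, \; 1 \Big\}.
\end{equation}
The vector $\trust$ is the limit of the iterates $p, F(p), F(F(p)), \ldots$
Since $F(p) \geq p$ and $F$ preserves order, these iterates are nondecreasing.
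They are bounded, so the limit exists, and by continuity it is a fixed point of $F$.
The same holds after any rows of $V$ are set to zero.

\subsection{The security guarantee}

\paragraph{Intuition.}
A user who vouches for no one passes on exactly as much as a user who has no trust.
Indeed, row $u$ of $V$ enters~\eqref{eq:update} only through the products
$V_{uv} x_u$, and it does not matter which of the two factors is set to zero.
We may thus keep the network fixed and change a single number in the input.

\begin{theorem}[Theorem 3.2 in \cite{solidago}]
\label{th:trust}
For every user $u$,
\begin{equation}
  \norm{\trust - \trust^{-u}} \leq \frac{\beta}{1-\beta} \, \trust^{-u}_u .
\end{equation}
\end{theorem}

\begin{proof}
Write $a \triangleq \trust$ and $b \triangleq \trust^{-u}$,
and let $z$ be $b$ with its $u$-th coordinate set to zero.
As $\sum_{k \neq u} V_{kv} b_k = \sum_k V_{kv} z_k$,
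the fixed-point equations of $a$ and $b$ read
\begin{equation}
\label{eq:key}
  a = F(a) \qquad \text{and} \qquad b = F(z).
\end{equation}
Clipping at $1$ does not increase the distance between two numbers,
and the rows of $V$ sum to at most $1$. Hence
\begin{equation}
\label{eq:line}
  \norm{a-b}
  \;\leq\; \beta \sum_{v} \sum_{k} V_{kv} \absv{a_k - z_k}
  \;\leq\; \beta \norm{a-z}
  \;\leq\; \beta \norm{a-b} + \beta b_u ,
\end{equation}
where the last step is the triangle inequality with $\norm{b-z} = b_u$.
Thus $(1-\beta)\norm{a-b} \leq \beta b_u$.
\end{proof}

\subsection{Other properties}

The identity~\eqref{eq:key} has an analogue for several users and for each iteration.
This matters in practice, since attackers collude and implementations stop after
finitely many steps.
The following two statements are proved in Appendix~\ref{app:proofs}.

\begin{proposition}
\label{prop:coalition}
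Let $C \subseteq [U]$.
Let $a^t$ and $b^t$ be the $t$-th iterates of \lipschitrust{},
respectively with and without the vouches of the members of $C$.
Then, for all $t \geq 0$,
\begin{equation}
  b^t \leq a^t
  \qquad \text{and} \qquad
  \norm{a^t - b^t} \leq \frac{\beta (1-\beta^t)}{1-\beta} \sum_{u \in C} b^t_u .
\end{equation}
\end{proposition}

Letting $t \to \infty$ gives Theorem~\ref{th:trust} for coalitions.
It also shows that vouching lowers no one's trust, which is Proposition~3.3
of~\cite{solidago}.
A member of $C$ who has no pretrust and no voucher outside $C$ satisfies $b^t_u = 0$.
Such fake accounts thus add nothing to the bound, however many there are.

\begin{proposition}
\label{prop:tight}
For every $\beta \in (0,1)$ and every sink vouch $\sigma \geq 0$,
the constant $\beta/(1-\beta)$ in Theorem~\ref{th:trust} is optimal,
even for the pretrusts and weights used in~\cite{solidago}.
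\end{proposition}

\section{Model aggregation}
\label{sec:aggregation}

We now turn to the second theorem of~\cite{solidago}.
Fix $\alpha \in (0,1)$ and $L > 0$.
Each user $u$ has a score $x_u \in \setR$ and uncertainties
$\Delta_{u,left}, \Delta_{u,right} \geq 0$, which define the loss
\begin{equation}
  h_u(m) \triangleq
  \begin{cases}
    \min\{1, \frac{1-\alpha}{\alpha}\}
      \Big( \sqrt{\Delta_{u,left}^2 + (m-x_u)^2} - \Delta_{u,left} \Big)
      & \text{if } m \leq x_u, \\[1ex]
    \min\{1, \frac{\alpha}{1-\alpha}\}
      \Big( \sqrt{\Delta_{u,right}^2 + (m-x_u)^2} - \Delta_{u,right} \Big)
      & \text{if } m \geq x_u.
  \end{cases}
\end{equation}
Both branches are convex and $1$-Lipschitz, and both vanish at $x_u$.
The first is nonincreasing and the second is nondecreasing.
Hence $h_u$ is nonnegative, convex and $1$-Lipschitz.
Given voting rights\footnote{
  Voting rights are nonnegative, as in the definition of Lipschitz resilience
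  in~\cite[Appendix~C]{solidago}, although Theorem~7.1 there writes $\setR^U$.
  The restriction is needed for \qrqtl{} to be defined:
  a single weight $-1$ can yield $m^2/(2L) - \absv{m}$,
  which has the two minimizers $\pm L$.}
$w \in \setR_+^U$, the \emph{quadratically regularized quantile} is
\begin{equation}
  \qrqtl(w) \triangleq \operatorname*{argmin}_{m \in \setR}
  \Big\{ \frac{m^2}{2L} + \sum_u w_u h_u(m) \Big\}.
\end{equation}

\begin{theorem}[Theorem 7.1 in \cite{solidago}]
\label{th:qrqtl}
The minimizer exists and is unique, and
$\absv{\qrqtl(w) - \qrqtl(w')} \leq L \norm{w-w'}$ for all $w, w' \in \setR_+^U$.
\end{theorem}

\begin{proof}
The objective is continuous and at least $m^2/(2L)$, so it has a minimizer.
Let $q$ and $q'$ be minimizers for $w$ and $w'$.
If $q \neq q'$, we may assume by symmetry that $q < q'$.
Let $g_u$ be the right derivative of $h_u$ at $q$,
and $g'_u$ its left derivative at $q'$.
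Then $-1 \leq g_u \leq g'_u$ and $g_u \leq 1$.
Minimality of $q$ and of $q'$ gives
\begin{equation}
  \frac{q}{L} + \sum_u w_u g_u
  \;\geq\; 0
  \;\geq\; \frac{q'}{L} + \sum_u w'_u g'_u
  \;\geq\; \frac{q'}{L} + \sum_u w'_u g_u .
\end{equation}
Thus $q' - q \leq L \sum_u (w_u - w'_u) g_u \leq L \norm{w-w'}$.
The case $w = w'$ proves uniqueness.
\end{proof}

The proof in~\cite[Appendix~C.4]{solidago} subtracts the two optimality conditions
as though the derivatives of $h_u$ at $q$ and $q'$ were equal.
The inequality $g_u \leq g'_u$ supplies the missing step.
One-sided derivatives also cover zero uncertainties, for which $h_u$ has a kink.

\section{Evaluation}
\label{sec:evaluation}

We compare our proof of Theorem~\ref{th:trust} with two others.
All three use the fact that $a = \trust$ and $b = \trust^{-u}$ are fixed points.
Denote by $F^{-u}$ the update without the vouches of $u$.

\paragraph{The original proof.}
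Hoang et al.~\cite[Appendix~A]{solidago} show that successive increments of the
iteration contract.
They restart the iteration from $b$, and show that the new sequence converges to $a$.
A separate computation, which compares the two vouch matrices,
bounds its first increment by
\begin{equation}
\label{eq:residual}
  \norm{F(b) - F^{-u}(b)} \leq \beta b_u .
\end{equation}
Finally, they sum all increments and take the limit.

\paragraph{The textbook shortcut.}
The original proof can be shortened by standard means.
Once $F$ is shown to be a $\beta$-contraction, Palais's inequality~\cite{palais}
gives $\norm{a-b} \leq \norm{F(b) - b}/(1-\beta)$,
and~\eqref{eq:residual} concludes.
This avoids the sequence and the series.
It still needs two estimates, contraction and~\eqref{eq:residual},
each of which has to deal with the clipping and the row sums.

\paragraph{Our proof.}
By~\eqref{eq:key}, the removal of the vouches is an exact change of input,
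of size $b_u$.
The estimate~\eqref{eq:residual} is therefore never needed,
and the clipping and the row sums are each used once.
Table~\ref{tab:comparison} summarizes the comparison.
The saving over the original proof is large.
The saving over the shortcut is smaller: it is one of the two remaining estimates.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & Original & Shortcut & This paper \\
\hline
Auxiliary sequence and its limit & yes & no & no \\
Geometric series & yes & no & no \\
Estimate comparing two update maps & yes & yes & no \\
Contraction estimate for one update map & yes & yes & yes \\
\hline
\end{tabular}
\caption{Ingredients of the three proofs of Theorem~\ref{th:trust}.}
\label{tab:comparison}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

The Sybil resilience of \lipschitrust{} follows from one identity and one chain of
inequalities, with the best possible constant.
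The chain uses nothing about the clipping except that it is $1$-Lipschitz,
so it also applies to the fixed points of variants with smooth or user-dependent caps.
As in~\cite{solidago}, the guarantees above concern individual modules.
An end-to-end guarantee for the pipeline is not addressed here.

\begin{thebibliography}{99}

\bibitem{allouah}
Y.~Allouah, R.~Guerraoui, L.-N. Hoang, and O.~Villemaud.
Robust sparse voting.
In \emph{AISTATS}, 2024. arXiv:2202.08656.

\bibitem{bianchini}
M.~Bianchini, M.~Gori, and F.~Scarselli.
Inside PageRank.
\emph{ACM Transactions on Internet Technology}, 5(1):92--128, 2005.

\bibitem{bonnet}
B.~Bonnet-Weill, M.~Tacchi-B\'enard, and N.~Zaupa.
Quadratically regularized medians in metric and Wasserstein spaces.
arXiv:2611.23545, 2026.

\bibitem{choly}
M.~Choly, D.~Dubynin, M.~Valko, C.~Sadova, and V.~Sumanov.
Liquid reputation for a world of agents: Newcomer exploration, revocation,
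and the cost of re-entry.
arXiv:2612.38047, 2026.

\bibitem{como}
G.~Como and F.~Fagnani.
Robustness of large-scale stochastic matrices to localized perturbations.
arXiv:1309.0158, 2013.

\bibitem{douceur}
J.~R. Douceur.
The Sybil attack.
In \emph{IPTPS}, pages 251--260, 2002.

\bibitem{eisenberg}
L.~Eisenberg and T.~H. Noe.
Systemic risk in financial systems.
\emph{Management Science}, 47(2):236--249, 2001.

\bibitem{solidago}
L.~N. Hoang, R.~Beylerian, B.~Colbois, J.~Fageot, L.~Faucon, A.~Jungo,
A.~Le~Noac'h, A.~Matissart, and O.~Villemaud.
Solidago: A modular collaborative scoring pipeline.
arXiv:2211.01179, 2022. Numbering follows the version of September 2024.

\bibitem{eigentrust}
S.~D. Kamvar, M.~T. Schlosser, and H.~Garcia-Molina.
The EigenTrust algorithm for reputation management in P2P networks.
In \emph{WWW}, 2003.

\bibitem{ng}
A.~Y. Ng, A.~X. Zheng, and M.~I. Jordan.
Link analysis, eigenvectors and stability.
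In \emph{IJCAI}, 2001.

\bibitem{nielsen}
M.~Nielsen.
How changing the structure of the web changes PageRank.
Blog post, \url{https://michaelnielsen.org/ddi/?p=56}.

\bibitem{pagerank}
L.~Page, S.~Brin, R.~Motwani, and T.~Winograd.
The PageRank citation ranking: Bringing order to the web.
Technical report, Stanford InfoLab, 1999.

\bibitem{palais}
R.~S. Palais.
A simple proof of the Banach contraction principle.
\emph{Journal of Fixed Point Theory and Applications}, 2:221--223, 2007.

\end{thebibliography}

\appendix
\begin{center}
  {\huge Appendix}
\end{center}

\section{Trust propagation (remaining proofs)}
\label{app:proofs}

The first two inequalities of~\eqref{eq:line} hold for any pair of inputs of $F$.
That is,
\begin{equation}
\label{eq:contraction}
  \norm{F(x) - F(y)} \leq \beta \norm{x-y}
  \qquad \text{for all } x, y \in [0,1]^U .
\end{equation}
In particular, $F$ has only one fixed point.

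\subsection{Proof of Proposition~\ref{prop:coalition}}

\begin{proof}
Let $z^t$ be $b^t$ with its coordinates in $C$ set to zero.
As in~\eqref{eq:key}, we have $a^{t+1} = F(a^t)$ and $b^{t+1} = F(z^t)$.
Define
\[
  B_t \triangleq \sum_{u \in C} b^t_u = \norm{b^t - z^t}
  \qquad \text{and} \qquad
  c_t \triangleq \frac{\beta(1-\beta^t)}{1-\beta}.
\]
Then $c_{t+1} = \beta(c_t + 1)$, and $B_t \leq B_{t+1}$ because the iterates
are nondecreasing (Section~\ref{sec:definition}).

We proceed by induction. Both claims hold for $t = 0$, as $a^0 = b^0 = p$.
Assume that they hold for $t$.
Since $z^t \leq b^t \leq a^t$ and $F$ preserves order, we get $b^{t+1} \leq a^{t+1}$.
By~\eqref{eq:contraction} and the triangle inequality,
\[
  \norm{a^{t+1} - b^{t+1}}
  \leq \beta \norm{a^t - z^t}
  \leq \beta \norm{a^t - b^t} + \beta B_t
  \leq \beta (c_t + 1) B_t
  \leq c_{t+1} B_{t+1}. \qedhere
\]
\end{proof}

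\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{proof}
Take $n+1$ users, with $n \geq 1$, each of whom vouches for the $n$ others.
Every vouch then has weight $1/(\sigma+n)$.
Let $u$ be the only pretrusted user, with $p_u = 1$.
Without the vouches of $u$, all iterates equal $p$, so $\trust^{-u} = p$.
Now let
\[
  y \triangleq \frac{\beta}{\sigma + \beta + (1-\beta) n} \leq \beta,
  \qquad \text{which satisfies} \qquad
  y = \beta \, \frac{1 + (n-1) y}{\sigma + n}.
\]
The vector equal to $1$ at $u$ and to $y$ elsewhere is a fixed point of $F$,
so it equals $\trust$. Therefore
\[
  \frac{\norm{\trust - \trust^{-u}}}{\trust^{-u}_u}
  = \frac{\beta n}{\sigma + \beta + (1-\beta) n}
  \;\xrightarrow[n \to \infty]{}\; \frac{\beta}{1-\beta}. \qedhere
\]
\end{proof}

\end{document}
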